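# Avoiding the Maratos Effect Without Derivatives: Feasible Iterates and One Evaluation per Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bonnans, Panier, Tits and Zhou showed that an SQP method with feasible iterates can converge two-step superlinearly while eventually evaluating the functions and their gradients at the iterates only. We show that the gradients can be dispensed with as well. We consider inequality constrained problems in $n$ variables with locally Lipschitz Hessians and a compact feasible level set on which the Mangasarian–Fromovitz condition holds. Our algorithm uses only exact function values, keeps its iterates feasible, and decreases the objective monotonically.

If an accumulation point satisfies quadratic growth, the iterates converge to it. Unless they reach it exactly, every evaluation from some point on yields a new iterate, and convergence has Q-order $\tau>1$. Linear independence, strict complementarity and a Dennis–Moré condition are not needed. If the critical cone has dimension $d$ and $M=n+1+d(d+1)/2$, then $M\ln\tau=\ln(M/(d+1))+O(\ln\ln n)$ as $n\to\infty$. For $d<n$, no deterministic method using function values can improve the leading term in the worst case, even on nondegenerate problems and even if it gives up feasibility. These results count evaluations, not arithmetic.

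**Key words.** constrained optimization, feasibility, Maratos effect, derivative-free optimization, order of convergence, degeneracy

**AMS subject classifications.** 90C30, 90C56, 65K05

## 1. Introduction

We study methods with feasible iterates for the problem

$$(P)\qquad \min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad g_j(x)\le 0,\quad j=1,\dots,m .$$

Such a method can be interrupted at any time, and $f$ serves as its merit function. Its main difficulty is a form of the Maratos effect [13]: arbitrarily near a solution, a good step may leave the feasible set or increase $f$. The sequential quadratic programming (SQP) methods of [16] and [12] cure this by a correction that costs an auxiliary constraint evaluation at every iteration.

Bonnans, Panier, Tits and Zhou [4, Theorems 3.7 and 3.8] proved that, with a nonmonotone line search, auxiliary evaluations eventually cease while convergence remains two-step superlinear. They assume $C^3$ data, linear independence of the active gradients, second order sufficiency with strict complementarity, and Hessian estimates satisfying a projected Dennis–Moré condition. They also need the gradients at each iterate. When these are computed by differences, as in part of their experiments, $n$ auxiliary evaluations per iteration come back.

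Later work has weakened the regularity assumptions. Anitescu [2] obtains local superlinear convergence under the Mangasarian–Fromovitz condition and quadratic growth, using second derivatives. Stabilized SQP methods handle degeneracy with exact [19] or quasi-Newton [10] Hessians. None of these methods maintains feasibility. Derivative-free methods with feasible iterates are given in [3] and [11], with guarantees of stationarity and, in [11], of active set identification. Without constraints, superlinear convergence from function values goes back to successive parabolic interpolation [6] and to Mifflin [14], whose approximate Newton steps require many evaluations each. We know of no superlinear rate for a derivative-free method with feasible iterates under general nonlinear constraints.

We give such a method. Theorem 3.8 strengthens the result of [4] in four ways.

- No derivative is evaluated, and eventually each iteration costs one evaluation of the vector $(f,g)$, unless the solution is reached exactly.
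- The objective decreases at every iteration.
- Convergence is one-step superlinear, with an explicit Q-order $\tau>1$.
- We assume only locally Lipschitz Hessians, a compact feasible level set, the Mangasarian–Fromovitz condition on that set, and quadratic growth at an accumulation point.

The order depends on $n$ and on the dimension $d$ of the critical cone. Under the assumptions of [4], $d$ is $n$ minus the number of active constraints. With $M=n+1+d(d+1)/2$,

$$\ln\tau=\frac{\ln\big(M/(d+1)\big)+O(\ln\ln n)}{M}\qquad(n\to\infty),\tag{1.1}$$

uniformly in $d$. Thus $\tau-1$ is of size $\ln n/(n+d^2)$. For $d\le\sqrt n$ this is the size familiar from the secant method for $n$ equations, although a full quadratic model has about $n^2/2$ coefficients. Theorem 4.1 shows that, for $d<n$, the leading term of (1.1) is optimal among deterministic methods that use function values. The price of our approach is a different algorithm from that of [4], which fits quadratic models and may solve many convex quadratic programs between evaluations.

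The method rests on three observations. First, let $c$ estimate the solution $x^*$, let $h\gg\|c-x^*\|$, and let $u$ point into the feasible set. Then $c+hu$ is feasible and its excess cost is governed by $h$. With scales $h_{i+1}=h_i^\tau$, such points descend and converge with order $\tau$, and we remain free to choose $u$ so as to gather information.

Second, on scales so widely separated, a quadratic fit is nearly triangular. The last sample fixes the constant term, the preceding ones fix the gradient, and older ones fix the Hessian.

Third, the problem grows linearly transversally to the span $T$ of the critical cone. Curvature and accurate gradients are therefore needed only along $T$, which leaves $M$ coefficients per function. To exploit this, the unknown space $T$ must be tracked with error $o(h)$, and $c$ must be kept within $o(h^2)$ of $x^*+T$. We show that the fit sustains both accuracies.

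Several ingredients are borrowed. Tilting a step into the feasible set is the device of [4] and [16], and our safeguard is a difference version of the method of Pironneau and Polak [17]. Quadratic regression and least Hessian norm models are standard [9], [18], as is the use of reduced curvature [15]. Identification of strongly active constraints under degeneracy follows the idea of [19], and Lemma 3.6 refines the stability analysis of [1]. Order per evaluation is studied in [7] and bounded by an adversary in [8]. Query lower bounds for quadratic minimization appear in [5].

The algorithm is stated in §2 and analyzed in §3. The bound on the attainable order is in §4, and §5 contains final comments. Three technical proofs are deferred to an appendix.

## 2. The algorithm

Put $g_0=f$ and $F=(g_0,\dots,g_m)$. An *evaluation* is one computation of $F(x)$. Let $X$ be the feasible set, and let $x_0\in X$ be given. For $x\in X$ put $I(x)=\{0\}\cup\{j\ge1: g_j(x)=0\}$. We assume the following throughout.

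**A1.** The functions $g_0,\dots,g_m$ have locally Lipschitz Hessians on $\mathbb R^n$.

**A2.** The set $X_0=\{x\in X: f(x)\le f(x_0)\}$ is compact.

**A3.** For each $x\in X_0$ there is a vector $u$ with $\langle\nabla g_j(x),u\rangle<0$ for all $j\in I(x)\setminus\{0\}$.

Let $J(x)$ consist of those $j\in I(x)$ for which $-\nabla g_j(x)$ is a nonnegative combination of the $\nabla g_i(x)$, $i\in I(x)$. Set

$$T(x)=\{u:\langle\nabla g_j(x),u\rangle=0,\ j\in J(x)\},\qquad d(x)=\dim T(x).$$

By Farkas' lemma, $J(x)$ lists the inequalities that hold with equality throughout the critical cone $\{u:\langle\nabla g_j(x),u\rangle\le0,\ j\in I(x)\}$. Hence $T(x)$ is the span of that cone.

For an objective $\phi_0$ and constraints $\phi_1,\dots,\phi_r$, write $\Phi=(\phi_0,\dots,\phi_r)$ and

$$\chi_\Phi(x)=\min\Big\{\sum_{j\ge1}\lambda_j|\phi_j(x)|+\tfrac12\Big\|\sum_{j\ge0}\lambda_j\nabla\phi_j(x)\Big\|^2:\ \lambda\ge0,\ \sum_{j\ge0}\lambda_j=1\Big\}.\tag{2.1}$$

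The function $\chi_F$ is continuous. By A3, its zeros in $X_0$ are exactly the Karush–Kuhn–Tucker (KKT) points there.

We use two procedures. The first is applied both to $F$ and to models of $F$, always from a feasible point.

**Descend$(\Phi,x,\delta)$.** Repeat the following pass.

*i.* Compute forward difference gradients $a_j$ of the $\phi_j$ at $x$, with increment $\delta$.

*ii.* Let $s$ minimize
$$\tfrac12\|s\|^2+\max\big\{\langle a_0,s\rangle,\ \phi_j(x)+\langle a_j,s\rangle\ (j\ge1)\big\},$$
and let $-\nu$ be the minimum. If $\nu\le\delta$, return $x$.

*iii.* Find the first $t\in\{1,\frac12,\frac14,\dots\}$ with $t\ge\delta$ such that $\phi_0(x+ts)-\phi_0(x)\le-t\nu/2$ and $\phi_j(x+ts)\le-t\nu/2$ for $j\ge1$. If there is none, return $x$. Otherwise replace $x$ by $x+ts$.

**Identify$(\gamma,a,\eta)$.** Given approximate values $\gamma_j$ and gradients $a_j$, return $(I,J,d)$, where

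$$I=\{0\}\cup\{j\ge1:\gamma_j\ge-\eta\},\qquad J=\Big\{j\in I:\min_{0\le\lambda_i\le1/\eta}\Big\|a_j+\sum_{i\in I}\lambda_ia_i\Big\|\le\eta\Big\},$$

and $n-d$ is the number of singular values exceeding $\eta$ of the matrix with rows $a_j^T$, $j\in J$.

Each value of $d$ determines the constants

$$M=n+1+\tfrac12d(d+1),\quad b=(d+1)\lceil\ln(n+1)\rceil,\quad B=b+d+2,\quad R=\lceil M/b\rceil .$$

Let $\vartheta\in(0,\frac14)$ solve $e^{-(R+1)\vartheta}=4\vartheta$, and put

$$\theta=e^\vartheta,\qquad \tau=\tau(n,d)=\theta^{1/B},\qquad 3\sigma=\theta^{-R-1}+2\theta^{-2}-2 .\tag{2.2}$$

Then $1<\tau<2$. Since $1-e^{-2\vartheta}<2\vartheta$, we also have $0<\sigma<\frac13$.

Samples are taken in *blocks* of length $B$. Given a vector $w$, an $n\times d$ matrix $Z$ and an $n\times(n-d)$ matrix $Y$, put $w_0=w$ and $w_a=w+Ze_a$ for $1\le a\le d$. The *long list* consists of the $M$ directions

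$$\tfrac12(w_a+w_{a'})\quad(0\le a\le a'\le d),\qquad w+Ye_a\quad(1\le a\le n-d),$$

padded with copies of $w$ to length $Rb$. A block uses the next $b$ entries of this list, read cyclically, and then the *sweep* $w_0,w_1,\dots,w_d,w_0$. Any $R$ consecutive blocks therefore cover the long list. Block $\ell$ has the indices $(\ell-1)B<i\le\ell B$, and its directions $u_i$ are formed with a matrix $Z=Z_\ell$.

The algorithm is a succession of *runs*. To *abandon* a run means to halve $\delta$ and return to Step 1.

### Algorithm 2.1

*Data.* $x_0\in X$.

*Step 0. Initialization.* Set $x=x_0$ and $\delta=1/2$.

*Step 1. Start of a run.*

*i.* Apply Descend$(F,x,\delta)$. Each of its steps updates the current point $x$.

*ii.* Obtain $(I,J,d)$ from Identify, using the values $g_j(x)$, the last difference gradients $a_j$, and $\eta=\delta^{1/5}$. Let $[Y,Z_1]$ be an orthogonal matrix of right singular vectors of the matrix with rows $a_j^T$, $j\in J$, where $Y$ corresponds to the singular values exceeding $\eta$.

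*iii.* If $I=\{0\}$, set $w=2e_1$. Otherwise let $w$ be the least norm solution of $\langle a_j,w\rangle\le-1-\|a_j\|$, $j\in I\setminus\{0\}$. Abandon the run if there is no solution.

*iv.* Set $c_1=x$ and $\ell=1$. Define $h_i=\delta^{\tau^{i-RB}/3}$ and $\Delta_l=h_{lB}$ for $i,l\ge0$.

*Step 2. Sampling.* For each index $i$ of block $\ell$ in turn, put $y_i=c_\ell+h_iu_i$ and do the following.

*i.* If $\|y_i-x\|>h_i^{1/4}$, abandon the run.

*ii.* Evaluate $F(y_i)$. If $g_j(y_i)>-\delta h_i$ for some $j\ge1$, abandon the run.

*iii.* If $f(y_i)<f(x)$, replace $x$ by $y_i$.

*Step 3. Updates.* If $\ell<R$, set $c_{\ell+1}=c_\ell$ and $Z_{\ell+1}=Z_\ell$, and go to *v*.

*i.* For $j=0,\dots,m$, let $q_j$ minimize
$$\|\nabla^2q\|_{\rm Fro}^2+\sum_{(\ell-R)B<i\le\ell B}h_i^{-6}\big(q(y_i)-g_j(y_i)\big)^2$$
over the quadratics $q$ with $q(y_{\ell B})=g_j(y_{\ell B})$. Put $Q=(q_0,\dots,q_m)$.

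*ii.* Append to $Q$ the constraint $\|\cdot-y_{\ell B}\|^2-\Delta_\ell^{1/2}\le0$. Apply Descend to this system, from $y_{\ell B}$ and with tolerance $\Delta_\ell^4$. Call the result $c_{\ell+1}$.

*iii.* Let $A$ have rows $\nabla q_j(c_{\ell+1})^T$, $j\in J$, and set $Z_{\ell+1}=Z_1-Y(AY)^+AZ_1$, where $^+$ denotes the pseudoinverse.

*iv.* Abandon the run if
$$\|c_{\ell+1}-c_\ell\|+\|Z_{\ell+1}-Z_\ell\|>\Delta_\ell^{1+\sigma/2}.$$
Abandon it also if Identify, applied to the values and gradients of $Q$ at $c_{\ell+1}$ with $\eta=\Delta_{\ell-R}^{1/3}$, does not return $(I,J,d)$.

*v.* Increase $\ell$ by 1 and go to Step 2. □

The *iterates* $x_k$ are the successive values of the current point $x$. They are feasible, and $f$ decreases strictly whenever $x$ changes. If $x$ changes only finitely often, we continue the sequence by repeating its last term. Step 3 evaluates nothing and leaves $x$ unchanged. Note that $h_{i+1}=h_i^\tau$ and $\Delta_{\ell+1}=\Delta_\ell^\theta$.

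## 3. Convergence results

### 3.1. Global convergence

Each step of Descend lowers $\phi_0$ by at least $\delta^2/2$, and the points generated stay in a compact set. Hence every call made by the algorithm terminates.

**Lemma 3.1.** *Consider calls of Descend in which either $\Phi=F$ and $x\in X_0$, or the $\phi_j$ are quadratics with uniformly bounded Hessians and with gradients uniformly bounded on their feasible set. There are $C,\underline t>0$ such that, for small $\delta$, every pass satisfies $\|s\|^2\le2\nu$ and $\chi_\Phi(x)\le2\nu+C\delta^2$, and takes a step with $t\ge\underline t$ if $\nu>\delta$. In particular, the returned point satisfies $\chi_\Phi(x)=O(\delta)$.*

*Proof.* By duality, $\nu$ equals (2.1) with $a_j$ in place of $\nabla\phi_j(x)$, and $s=-\sum\lambda_ja_j$ for minimizing weights. Since $a_j-\nabla\phi_j(x)=O(\delta)$, the two inequalities follow, and $s$ is bounded.

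The maximum in step *ii* is at most $-\nu$. If $\nu>\delta$ and $t\le1$, Taylor's formula bounds the left sides of the tests in step *iii* by
$$-t\nu+Ct\big(\delta\|s\|+t\|s\|^2\big)\le-t\nu\big(1-C'\sqrt\delta-C't\big).$$
So the tests hold when $\delta$ and $t$ are below a fixed threshold. □

**Lemma 3.2.** *Let $\bar x\in X$. If $\eta\to0$ and $|\gamma_j-g_j(\bar x)|+\|a_j-\nabla g_j(\bar x)\|=o(\eta^2)$, then Identify eventually returns $(I(\bar x),J(\bar x),d(\bar x))$.*

*Proof.* The claim about $I$ is clear. If $j\in J(\bar x)$, a fixed vector $\lambda$ gives a residual $o(\eta^2)$. If $j\in I(\bar x)\setminus J(\bar x)$, every residual is at least the positive distance from $-\nabla g_j(\bar x)$ to the cone generated by the $\nabla g_i(\bar x)$, $i\in I(\bar x)$, minus $o(\eta)$. Finally, singular values are Lipschitz functions of the matrix. □

The next lemma describes the accuracy of the fit. It is proved in the appendix.

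**Lemma 3.3.** *Consider a sequence of executions of Step 3 i, from one run or from several, along which $\varepsilon:=\Delta_{\ell-R}\to0$. Let $w$ be bounded, and let $\bar Z$ be bounded matrices such that the columns of $\bar Z-Z_1$ lie in the range of $Y$. Let $\bar u_i$ denote $u_i$ formed with $\bar Z$. Suppose that, for a fixed point $\bar x$, the samples used in the fit satisfy*
$$y_i=\bar x+h_i(\bar u_i+o(1)).\tag{3.1}$$
*Write the difference between $q_j$ and the second order Taylor polynomial of $g_j$ at $\bar x$ as*
$$\pi(\bar x+z)=\pi_0+\langle\pi_1,z\rangle+\tfrac12\langle z,\Pi z\rangle .$$

*(i) We have $\Pi=O(1)$ and $|\pi_0|+\|\pi_1\|=O(\varepsilon)$.*

*(ii) If in addition each $y_i-\bar x-h_i\bar u_i$ is within $o(h_i^2)$ of the range of $\bar Z$, then*
$$\pi_0=O(\varepsilon\Delta_{\ell-1}^2),\qquad \bar Z^T\pi_1=O(\varepsilon\Delta_{\ell-1}),\qquad \bar Z^T\Pi\bar Z=O(\varepsilon).$$

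In the setting of this lemma, Lemma 3.1 applies to Step 3 *ii*. If $\|c_{\ell+1}-y_{\ell B}\|^2\le\frac12\Delta_\ell^{1/2}$, the weight of the appended constraint in (2.1) is $O(\Delta_\ell^{7/2})$. Deleting that weight and renormalizing gives

$$\chi_Q(c_{\ell+1})=O(\Delta_\ell^4).\tag{3.2}$$

**Proposition 3.4.** *Suppose that a run is never abandoned. Then the iterates converge to a KKT point $\bar x$, and the run has $d=d(\bar x)$. Moreover, (3.1) holds as $i\to\infty$. The $\bar u_i$ take finitely many values, all nonzero, and*
$$\langle\nabla g_j(\bar x),\bar u_i\rangle\le-\delta,\qquad j\in I(\bar x)\setminus\{0\}.\tag{3.3}$$

*Proof.* By Step 3 *iv*, $c_\ell$ and $Z_\ell$ have limits $\bar x$ and $\bar Z$, and $\|c_\ell-\bar x\|=o(\Delta_\ell)$. Since $\Delta_\ell\le h_i$ in block $\ell$, (3.1) holds. By Step 2 *i* the iterates also tend to $\bar x$, so $\bar x\in X_0$.

By Lemma 3.3(i), the values and gradients of $Q$ at $c_{\ell+1}$ differ from those of $F$ at $\bar x$ by $O(\Delta_{\ell-R})$. As $\|c_{\ell+1}-y_{\ell B}\|=O(\Delta_\ell)$, (3.2) applies and gives $\chi_F(\bar x)=0$. Lemma 3.2 and Step 3 *iv* show that $(I,J,d)=(I(\bar x),J(\bar x),d(\bar x))$.

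Every direction recurs infinitely often, so Step 2 *ii* and (3.1) give (3.3). If some constraint is active, this implies $\bar u_i\ne0$. If none is, then $\nabla f(\bar x)=0$, $d=n$, $Z_\ell=Z_1$ and $w=2e_1$, so $\|\bar u_i\|\ge1$. □

**Theorem 3.5.** *Under A1–A3, every accumulation point of $\{x_k\}$ is a KKT point, and $\|x_{k+1}-x_k\|\to0$.*

*Proof.* By Proposition 3.4 we may suppose that there are infinitely many runs, so that $\delta\to0$. At each late pass of Step 1 *i*, either $\nu\le\delta$ or $f$ decreases by at least $\underline t\nu/2$. Hence $\nu\to0$ over all these passes. By Lemma 3.1, their steps and their values of $\chi_F$ tend to zero.

The remaining steps of a run have total length at most $\sum_ih_i^{1/4}$, which tends to zero with $\delta$. Both claims follow from the continuity of $\chi_F$. □

### 3.2. Superlinear convergence

We add one assumption.

**A4.** The sequence $\{x_k\}$ has an accumulation point $x^*$ such that, for some $\kappa>0$ and all feasible $x$ near $x^*$,
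$$f(x)\ge f(x^*)+\kappa\|x-x^*\|^2 .$$

This growth condition follows from the second order conditions of [4]. All accumulation points have the same cost, so $x^*$ is isolated among them. Since the sequence is bounded and its steps tend to zero, $x_k\to x^*$.

Put $T=T(x^*)$ and
$$\varrho(z)=\|z\|^2+\operatorname{dist}(z,T),\qquad \psi(x)=\max\{0,\ f(x)-f(x^*),\ g_1(x),\dots,g_m(x)\}.$$
The following error bounds are proved in the appendix. The second allows the gradients to be wrong by any amount $o(1)$ transversally to $T$.

**Lemma 3.6.** *(i) For $x$ near $x^*$, $\varrho(x-x^*)\le C\psi(x)$.*

*(ii) Consider a sequence of systems $\Phi=(\phi_0,\dots,\phi_m)$, points $x=x^*+z\to x^*$ feasible for $\Phi$, and positive numbers $\alpha\to0$. Suppose that $\chi_\Phi(x)=O(\alpha)$ and that each $E_j=\phi_j-g_j$ satisfies*
$$\nabla E_j(x)\to0,\qquad |E_j(x)|+|\langle\nabla E_j(x),z\rangle|\le O(\alpha)+o(\varrho(z)).\tag{3.4}$$
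*Then $\varrho(z)=O(\alpha)$.*

**Proposition 3.7.** *Under A1–A4, only finitely many runs are abandoned.*

*Proof.* Suppose otherwise. The symbols $O$ and $o$ will refer to the sequence of runs, along which $\delta\to0$.

*The start of a run.* Lemmas 3.1 and 3.6(ii), with $\Phi=F$, give $\varrho(c_1-x^*)=O(\delta)$. The data in Step 1 *ii* are thus within $O(\delta^{1/2})$ of those at $x^*$. By Lemma 3.2, late runs have $(I,J,d)=(I(x^*),J(x^*),d(x^*))$. By A3, $w$ exists and is bounded.

Let $A^*$ have rows $\nabla g_j(x^*)^T$, $j\in J$. Its kernel is $T$. By the choice of $[Y,Z_1]$, we have $A^*Z_1=O(\delta^{1/2})$, and $A^*Y$ has full column rank with $(A^*Y)^+=O(1)$. Therefore
$$\bar Z=Z_1-Y(A^*Y)^+A^*Z_1$$
is a basis of $T$, and $\bar Z-Z_1=O(\delta^{1/2})$.

Call block $\ell$ *accurate* if
$$\varrho(c_\ell-x^*)+\|Z_\ell-\bar Z\|^2\le\Delta_\ell^{2+2\sigma}.\tag{3.5}$$
Since $\delta=\Delta_R^3$ and $\sigma<\frac13$, (3.5) holds with the starting values $c_1,Z_1$ for all $\ell\le R$ in late runs.

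In each late run, let $\ell$ be the first block such that the run is abandoned during that block or its update, or such that block $\ell+1$ is not accurate. Blocks $1,\dots,\ell$ are then accurate. We show that neither event can occur when $\delta$ is small.

*The samples.* By (3.5), the samples of these blocks satisfy (3.1) with $\bar x=x^*$. They also satisfy the extra hypothesis of Lemma 3.3(ii).

For an active constraint, the choice of $w$ gives $g_j(y_i)\le(-1+o(1))h_i$. The inactive constraints stay below a negative constant. So the test in Step 2 *ii* is passed.

When $y_i$ is formed and $i>1$, the current point satisfies $f(x)\le f(y_{i-1})\le f(x^*)+O(h_{i-1})$. By A4 and $\tau<2$,
$$\|x-x^*\|=O(h_{i-1}^{1/2})=o(h_i^{1/4}).$$
For $i=1$ we have $x=c_1$. So the test in Step 2 *i* is passed too, and we may assume $\ell\ge R$.

*The new center.* Put $\varepsilon=\Delta_{\ell-R}$ and $\alpha=\varepsilon\Delta_{\ell-1}^2$. By (2.2),
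$$\alpha=\Delta_{\ell+1}^{2+3\sigma},\qquad \Delta_\ell^3\le\alpha\le\Delta_\ell .\tag{3.6}$$
Let $z=c_{\ell+1}-x^*$. The appended constraint forces $z\to0$. Splitting $z$ along $T$ and $T^\perp$, we obtain from Lemma 3.3
$$|\pi_0|+|\langle\pi_1,z\rangle|+|\langle z,\Pi z\rangle|=O\big(\alpha+\varepsilon\Delta_{\ell-1}\|z\|+(\varepsilon+\|z\|)\varrho(z)\big).$$
Since $\varepsilon\Delta_{\ell-1}\|z\|\le\alpha+\varepsilon\|z\|^2$, and the Taylor remainders contribute $O(\|z\|^3)$, (3.4) holds for $\Phi=Q$.

The point $c_{\ell+1}$ is feasible for $Q$, and
$$q_0(c_{\ell+1})\le f(y_{\ell B})\le f(x^*)+O(\Delta_\ell).$$
Hence $\psi(c_{\ell+1})\le O(\Delta_\ell)+o(\varrho(z))$, and Lemma 3.6(i) gives $\|z\|^2=O(\Delta_\ell)$. Thus (3.2) applies. By (3.6) and Lemma 3.6(ii), $\varrho(z)=O(\alpha)$.

*The new basis.* We have $A\to A^*$, so $(AY)^+$ is a bounded left inverse of $AY$. As the columns of $\bar Z-Z_1$ lie in the range of $Y$,
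$$Z_{\ell+1}-\bar Z=-Y(AY)^+A\bar Z .$$
Since $A^*\bar Z=0$, Lemma 3.3 gives $A\bar Z=O(\varepsilon\Delta_{\ell-1}+\|z\|)=O(\sqrt\alpha)$. The left side of (3.5) for block $\ell+1$ is therefore $O(\Delta_{\ell+1}^{2+3\sigma})$, and that block is accurate.

*The remaining tests.* The sum in Step 3 *iv* is now at most $4\Delta_\ell^{1+\sigma}$, so the first test is passed. The data given to Identify are within $O(\varepsilon)$ of those at $x^*$, so the second is passed by Lemma 3.2. This contradicts the choice of $\ell$. □

We can now state the main result.

**Theorem 3.8.** *Assume A1–A4, and let $\tau=\tau(n,d(x^*))>1$ be given by (2.2). Then $x_k\to x^*$. Apart from finitely many evaluations, $F$ is evaluated only at the points $y_i$ of a single run. These points are strictly feasible. There is a constant $C$ such that, for all large $i$,*
$$f(y_{i+1})<f(y_i),\qquad C^{-1}\|y_i-x^*\|^\tau\le\|y_{i+1}-x^*\|\le C\|y_i-x^*\|^\tau .$$
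*Unless some iterate equals $x^*$, every $y_i$ with $i$ large is accepted. In that case each iteration eventually costs exactly one evaluation, and $\{x_k\}$ has Q-order $\tau$. The order satisfies (1.1).*

*Proof.* By Proposition 3.7, some run is never abandoned. Proposition 3.4 applies to it with $\bar x=x^*$. Thus $\|y_i-x^*\|$ lies between two positive multiples of $h_i$, which gives the order. Strict feasibility is enforced in Step 2 *ii*.

Suppose that $\nabla f(x^*)\neq0$, and let $\mu\neq0$ be a KKT multiplier. By (3.3),
$$\langle\nabla f(x^*),\bar u_i\rangle\ge\delta\sum_j\mu_j>0 .$$
Hence $f(y_i)-f(x^*)$ lies between two positive multiples of $h_i$. If $\nabla f(x^*)=0$, it lies between two positive multiples of $h_i^2$, by A4 and Taylor's formula. In both cases $f(y_i)$ eventually decreases strictly, because $h_{i+1}/h_i\to0$.

If no iterate equals $x^*$, infinitely many samples are accepted, since $x_k\to x^*$. Once a late sample is accepted, so are all its successors.

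It remains to check (1.1). Put $\Lambda=M/(d+1)$, so that $\sqrt{2n}-1\le\Lambda\le n+1$. Then
$$(R+1)B=M\big(1+O(1/\ln n)\big),\qquad \ln R=\ln\Lambda+O(\ln\ln n).$$
The number $t=(R+1)\vartheta$ solves $te^t=(R+1)/4$, so $t=\ln\Lambda+O(\ln\ln n)$. Finally, $\ln\tau=t/((R+1)B)$. □

## 4. A limit on the attainable order

A *value method* is a deterministic rule that chooses each evaluation point from $x_0$ and the values of $F$ returned so far. After each evaluation it may also output an estimate of the solution. We call all these points *named*. They need not be feasible.

**Theorem 4.1.** *Let $0\le d<n$, and let $K,L$ be positive integers with*
$$K\le(d+1)L,\qquad L(M-K-2d-2)>(d+1)K.\tag{4.1}$$
*Put $\bar\tau=(4L+16)^{1/K}$. For every value method there is a problem with $m=n-d$ and with the following properties.*

*(i) The data are $C^3$, A2 holds, and the constraint gradients are linearly independent everywhere.*

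*(ii) There is a unique KKT point $x^*$. All constraints are active there, and second order sufficiency holds with strict complementarity.*

*(iii) For some $C$ and all $k$, the $k$th evaluation point and the $k$th estimate are at distance at least $\exp(-C\bar\tau^k)$ from $x^*$.*

*For large $n$, one can choose $K$ and $L$ so that (1.1) holds with $\bar\tau$ in place of $\tau$.*

These problems satisfy the assumptions that [4] places on $(P)$, and $d(x^*)=d$. So for $d<n$ the best worst-case order per evaluation is given by (1.1), whether or not feasibility and descent are required.

Write $p=n-d$ and $x=(v,\xi)\in\mathbb R^d\times\mathbb R^p$. Let $\mathcal P$ be the space of sums of a polynomial of degree at most two in $v$ and a linear function of $\xi$. It has dimension $M$, and we fix a Euclidean norm on it. Put
$$\Phi^0=\Big(\tfrac12\|v\|^2+\sum_j\xi_j,\ -\xi_1,\dots,-\xi_p\Big)\in\mathcal P^{p+1}.$$
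Every $\Phi\in\mathcal P^{p+1}$ near $\Phi^0$ has a unique KKT point $x(\Phi)$, which depends smoothly on $\Phi$. The main step is the following lemma, proved in the appendix.

**Lemma 4.2.** *Assume (4.1). There is $\delta_0>0$ with the following property. Let $\|\Phi-\Phi^0\|\le\delta_0$ and $0<\varepsilon\le\delta_0$. Consider a deterministic rule that evaluates an unknown $\Psi\in\mathcal P^{p+1}$ at $K$ adaptively chosen points and names at most $2K$ points in all. Then there is $\Psi$ with $\|\Psi\|\le\varepsilon$ such that $x(\Phi+\Psi)$ is at distance at least $\varepsilon^{L+3}$ from every named point.*

*Proof of Theorem 4.1.* Take $x_0=(0,(1,\dots,1))$. Fix a smooth function $\zeta$ that equals 1 on the ball of radius $\frac12$ and is supported in the open unit ball. Let $r_0>0$ be small, put $r_{s+1}=r_s^{4L+16}$, and start from $F_0=\Phi_0=\Phi^0$.

Divide the evaluations into phases of length $K$. At the start of phase $s$, suppose that $F_s$ coincides with some $\Phi_s\in\mathcal P^{p+1}$ on the ball of radius $r_s$ about $z_s=x(\Phi_s)$. Suppose also that no point named earlier is within distance $2r_s$ of $z_s$. Consider
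$$F_{s+1}=F_s+\zeta\big((\cdot-z_s)/r_s\big)\Psi,\qquad \Phi_{s+1}=\Phi_s+\Psi .$$
This change preserves all earlier answers. An answer at a point $y$ in the present phase is determined by $y$ and $\Psi(y)$. We may therefore choose $\Psi$ by Lemma 4.2, with $\varepsilon=r_s^4$.

Then $\|z_{s+1}-z_s\|=O(r_s^4)$ and $r_{s+1}=\varepsilon^{L+4}$. For small $r_0$, both suppositions hold at the next phase, the balls are nested, and $\Phi_{s+1}$ stays within $\delta_0$ of $\Phi^0$.

The $C^3$ norm of $F_{s+1}-F_s$ is $O(r_s)$. Hence $F_s$ converges to a $C^3$ map $F$, and $F-\Phi^0$ is compactly supported and small in $C^3$. This gives (i).

At a KKT point of $F$ all multipliers are near 1, so all constraints are active. The equations $g=0$ define a graph over $v$ on which $f$ is strongly convex in $v$. This gives (ii).

The limit of the $z_s$ is a KKT point of $F$, so it equals $x^*$, and $\|x^*-z_s\|\le r_s$. The method receives from $F$ exactly the answers constructed above. Each point named in phase $s$ is therefore at distance at least $r_{s+1}$ from $x^*$. This gives (iii).

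Finally, with $\Lambda=M/(d+1)$, take
$$K=M-2d-2-\lceil M/\ln n\rceil,\qquad L=\lceil\Lambda+(d+1)\ln n\rceil .$$
For large $n$, (4.1) holds and $K=M(1-O(1/\ln n))$. Since $d\le2\Lambda$, we have $\ln(4L+16)=\ln\Lambda+O(\ln\ln n)$. □

## 5. Concluding remarks

Under A1–A4, feasibility, monotone descent and Q-superlinear convergence can all be had with one function evaluation per iteration and no derivatives. When $d<n$, the order obtained is optimal in its leading term among deterministic value methods.

As stated, the algorithm may evaluate $F$ at finitely many infeasible points. If $x_0$ is strictly feasible, so are all the iterates. One can then shorten the difference increments until the difference points are feasible, and always evaluate $g$ before $f$. The proofs are unaffected, and $f$ is never evaluated outside $X$.

The results assume exact values and exact arithmetic. The number of quadratic programs in Step 3 is finite, but we have not bounded it uniformly. The order is close to one when $n$ is large. We have made no numerical experiments and make no claim about practical efficiency.

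## Appendix

**Proof of Lemma 3.3.** Let $k=\ell B$. All scales in the fit satisfy $h_i\le\varepsilon$, and $h_{i+1}/h_i\to0$.

The Taylor polynomial of $g_j$ at $\bar x$ fits each sample to within $O(h_i^3)$. After adding a constant of size $O(h_k^3)$, it is admissible in Step 3 *i* and has bounded cost. Hence
$$\Pi=O(1),\qquad \pi(y_i)=O(h_i^3).\tag{A.1}$$

(i) For $i<k$, divide $\pi(y_i)-\pi(y_k)$ by $h_i$. By (3.1) and (A.1),
$$|\langle\pi_1,\bar u_i\rangle|\le O(\varepsilon)+o(\|\pi_1\|).$$
Differences of directions in the long list give all columns of $[\bar Z,Y]$, and this matrix has a bounded inverse. Thus $\pi_1=O(\varepsilon)$. Then $\pi_0=O(\varepsilon)$, by (A.1) at $y_k$.

(ii) Let $U$ have columns $w_0,\dots,w_d$, formed with $\bar Z$. Put $\beta=U^T\pi_1$ and $\Gamma=U^T\Pi U$.

Consider the samples whose directions are $\bar u_i=U\omega_i$, with $\omega_i=\frac12(e_a+e_{a'})$ and $0\le a\le a'\le d$. These include the sweep samples. The columns of $\bar Z$ are differences of columns of $U$, and $\|\bar Zv\|\ge\|v\|$ for all $v$. The hypothesis therefore gives
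$$y_i-\bar x=h_iU(\omega_i+o(1))+o(h_i^2).$$
By (i) and (A.1), the last term changes $\pi(y_i)$ by $O(\varepsilon h_i^2)$. Hence
$$\pi_0+h_i\big(\langle\beta,\omega_i\rangle+o(\|\beta\|)\big)+\tfrac12h_i^2\big(\langle\omega_i,\Gamma\omega_i\rangle+o(\|\Gamma\|)\big)=O(\varepsilon h_i^2).\tag{A.2}$$
Subtracting the equation for $k$ shows that, for $i<k$, (A.2) also holds with $\pi_0$ deleted.

Let $i_0$ be the first index of the last sweep. The equations for $i_0\le i<k$ have $\omega_i=e_0,\dots,e_d$, so they give
$$\|\beta\|=O\big((\|\Gamma\|+\varepsilon)h_{i_0}\big).$$
The samples from the long list have $i<i_0$, and hence $h_{i_0}=o(h_i)$. For them,
$$|\langle\omega_i,\Gamma\omega_i\rangle|\le O(\varepsilon+\|\beta\|/h_i)+o(\|\Gamma\|)=O(\varepsilon)+o(\|\Gamma\|).$$
These numbers determine $\Gamma$ by polarization. Thus $\Gamma=O(\varepsilon)$ and $\beta=O(\varepsilon\Delta_{\ell-1})$. Equation (A.2) for $i=k$ now gives $\pi_0=O(\varepsilon\Delta_{\ell-1}^2)$. □

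**Proof of Lemma 3.6.** Write $z=x-x^*$, $I=I(x^*)$ and $J=J(x^*)$.

(i) Let $u$ be given by A3 at $x^*$. For a fixed large $C$ and $x$ near $x^*$, the point $x+C\psi(x)u$ is feasible. Applying A4 to it gives $\|z\|^2=O(\psi(x))$.

Taylor's formula then gives $\langle\nabla g_i(x^*),z\rangle\le O(\psi(x))$ for $i\in I$. By the definition of $J$, it follows that $|\langle\nabla g_j(x^*),z\rangle|=O(\psi(x))$ for $j\in J$. Hence $\operatorname{dist}(z,T)=O(\psi(x))$.

(ii) Suppose that, along a subsequence, $\varrho=\varrho(z)>0$ and $\alpha=o(\varrho)$. Let $\lambda$ attain $\chi_\Phi(x)$, and put $\mathcal L=\sum_{j\ge0}\lambda_jg_j$. By (3.4), $g_j(x)\le o(\varrho)$ for $j\ge1$, and
$$\sum_{j\ge1}\lambda_j|g_j(x)|=o(\varrho),\qquad \nabla\mathcal L(x)\to0,\qquad \langle\nabla\mathcal L(x),z\rangle=o(\varrho).\tag{A.3}$$
For the last relation we used $\sqrt\alpha\,\|z\|=o(\varrho)$.

We may assume that $\lambda\to\lambda^*$. Then $\lambda^*$ is supported in $I$ and $\sum\lambda_j^*\nabla g_j(x^*)=0$, so it is supported in $J$. By A3, $\lambda_0^*>0$. In particular, $0\in J$.

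Split $z=z_T+z_N$ along $T$ and $T^\perp$. Since $\nabla\mathcal L(x^*)\to0$, we have $\langle\nabla\mathcal L(x^*),z_N\rangle=o(\varrho)$. Also
$$\langle\nabla\mathcal L(x^*),z_T\rangle=\sum_{j\notin J}\lambda_j\langle\nabla g_j(x^*),z_T\rangle .$$
If $j\notin I$, then $\lambda_j=o(\varrho)$ by (A.3). If $j\in I\setminus J$, then $\lambda_j\to0$ and $\langle\nabla g_j(x^*),z_T\rangle=g_j(x)+O(\varrho)$. So every term in the sum is $o(\varrho)$.

The trapezoidal rule now gives
$$\mathcal L(x)-\mathcal L(x^*)=\tfrac12\langle\nabla\mathcal L(x)+\nabla\mathcal L(x^*),z\rangle+O(\|z\|^3)=o(\varrho).$$
By (A.3) and the feasibility of $x^*$, we get $\lambda_0(f(x)-f(x^*))\le o(\varrho)$. Thus $\psi(x)=o(\varrho)$, contradicting (i). □

**Proof of Lemma 4.2.** Put $D=d+1$. Positive constants $c,C$ depend only on $n,d,K,L$ and may change from line to line. In this proof $\psi$ and $\eta$ denote elements of $\mathcal P$.

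*1. Notation.* For $\Phi$ near $\Phi^0$, let $S$ be the matrix with rows $\nabla_\xi\phi_j^T$, $j\ge1$. It is close to minus the identity. The equations $\phi_1=\dots=\phi_p=0$ define a quadratic graph $\xi=\Xi(v)$.

Write $\tilde\psi(v)=\psi(v,\Xi(v))$. The matrix $A=\nabla^2\tilde\phi_0$ is close to the identity, and $x(\Phi)=(v_\Phi,\Xi(v_\Phi))$, where $v_\Phi$ minimizes $\tilde\phi_0$. Define the linear map
$$G_\Phi:\mathcal P\to\mathbb R^D,\qquad G_\Phi\psi=\big(\tilde\psi(v_\Phi),\nabla\tilde\psi(v_\Phi)\big).$$
Its entries are rational in $\Phi$, with a common denominator $N(\Phi)$ that lies in $[\frac12,2]$ near $\Phi^0$.

For a subspace $V\subset\mathcal P$, let $P_r(\Phi,V)$ be the sum of the squared $r\times r$ minors of $G_\Phi|_V$ in orthonormal bases. It is comparable to the squared product of the $r$ largest singular values. Moreover, $N^{2r}P_r(\cdot,V)$ is a polynomial of bounded degree.

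*2. Choice of the answers.* We use the following fact. Given at most $D$ polynomials of bounded degree on a ball of radius $\rho$ and bounded dimension, the concentric ball of radius $\rho/2$ contains a ball of radius $c\rho$ on which each has modulus at least $c$ times its maximum modulus on the original ball.

To see this, take $\rho=1$, discard zero polynomials, and scale the others to have maximum modulus 1. By compactness, their product has bounded gradient and reaches a fixed positive modulus in the ball of radius $\frac14$. Near such a point the product, and hence each factor, is bounded away from zero.

Let $V_0=\mathcal P$, and let $\mathcal B_0$ be the ball of radius $\varepsilon$ about $\Phi$. Suppose that $\mathcal B_k$ is a ball in an affine space parallel to $V_k^{p+1}$, and that all its members give the same first $k$ answers. The next evaluation point $y$ is then determined. Put
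$$V_{k+1}=\{\psi\in V_k:\psi(y)=0\}.$$
Apply the fact on $\mathcal B_k$ to the polynomials $N^{2r}P_r(\cdot,V_{k+1})$, $r=1,\dots,D$. Let $\mathcal B_{k+1}$ be the section of the resulting small ball through its center, parallel to $V_{k+1}^{p+1}$.

Let $\hat\Phi$ be the center of $\mathcal B_K$. For $k<K$ and $\Psi\in V_k^{p+1}$ with $\|\Psi\|\le c\varepsilon$, the construction gives
$$P_r(\hat\Phi+\Psi,V_{k+1})\le C\,P_r(\hat\Phi,V_{k+1}).\tag{A.4}$$

From now on $S,A,\Xi$ and tildes refer to $\hat\Phi$. Put $G=G_{\hat\Phi}$ and $\hat v=v_{\hat\Phi}$. Let $\sigma_{k,1}\ge\dots\ge\sigma_{k,D}$ be the singular values of $G|_{V_k}$, and let $W=V_K\cap\ker G$. Then $\dim W\ge M-K-D$.

Let $G'$ be the derivative of $G_\Phi$ at $\hat\Phi$ in a bounded direction $\Psi\in V_k^{p+1}$. Take $r<D$ and unit vectors $\psi_1,\dots,\psi_r\in V_{k+1}$ and $\eta\in W$. Along the line $\hat\Phi+s\Psi$, the product
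$$N^{r+1}\,G_\Phi\psi_1\wedge\dots\wedge G_\Phi\psi_r\wedge G_\Phi\eta$$
is a polynomial of bounded degree in $s$. It is bounded through (A.4) for $|s|\le c\varepsilon$. Since $G\eta=0$, Markov's inequality for its derivative at $s=0$ yields
$$\|G\psi_1\wedge\dots\wedge G\psi_r\wedge G'\eta\|\le C\varepsilon^{-1}\sigma_{k+1,1}\cdots\sigma_{k+1,r+1}.\tag{A.5}$$

*3. Two perturbations.* Perturbation (a) adds $s\psi$ to $\phi_0$. It leaves $\Xi$ unchanged and moves $\hat v$ by $-s(A+s\nabla^2\tilde\psi)^{-1}\nabla\tilde\psi(\hat v)$. For $\eta\in W$,
$$G'\eta=-\operatorname{diag}\big(0,\nabla^2\tilde\eta\,A^{-1}\big)\,G\psi .\tag{A.6}$$

Perturbation (b) adds $s\psi$ to $\phi_i$, for some $i\ge1$, and adds $-s\mu_i\psi$ to $\phi_0$. Here $\mu$ is the KKT multiplier of $\hat\Phi$. The function $\phi_0+\sum_j\mu_j\phi_j$ is unchanged and independent of $\xi$, so $\hat v$ does not move. The graph $\Xi(v)$ changes by $-s(S+se_i\nabla_\xi\psi^T)^{-1}e_i\,\tilde\psi(v)$. Hence
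$$G'\eta=-\langle\nabla_\xi\eta,S^{-1}e_i\rangle\,G\psi .\tag{A.7}$$

*4. For small $\delta_0$ we have $\sigma_{K,1}\ge\varepsilon^{L+1}$.* Otherwise there is a sequence of instances with $\hat\Phi\to\Phi^0$, $\varepsilon\to0$ and $\sigma_{K,1}<\varepsilon^{L+1}$. Passing to a subsequence, we may assume that $W$ converges to a subspace $\bar W$ of the same dimension. Note that $\sigma_{0,D}\ge c$, because $\mathcal P$ contains all affine functions of $v$.

*Case A: some $\bar\eta\in\bar W$ has $\nabla_\xi\bar\eta\ne0$.* We can then choose $i$ and unit vectors $\eta\in W$ for which the scalar factor in (A.7) is bounded away from zero.

In the span of $D$ leading right singular vectors of $G|_{V_k}$, choose an orthonormal basis $\psi_0,\dots,\psi_d$ with $\psi_1,\dots,\psi_d\in V_{k+1}$. Apply (A.5) with $r=d$ and perturbation (b) along $\psi_0$. Up to a fixed positive factor $c'$, this gives
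$$\prod_l\sigma_{k+1,l}\ge c'\varepsilon\prod_l\sigma_{k,l}.$$
Hence $\sigma_{K,1}$ is at least a fixed positive multiple of $\varepsilon^{K/D}\ge\varepsilon^L$, a contradiction.

*Case B: $\nabla_\xi\bar\eta=0$ for all $\bar\eta\in\bar W$.* Since also $G_{\Phi^0}\bar\eta=0$, the elements of $\bar W$ are quadratic forms in $v$. Thus
$$\mathcal H=\{\operatorname{diag}(0,\nabla_v^2\bar\eta):\bar\eta\in\bar W\}$$
is a space of symmetric $D\times D$ matrices of dimension at least $M-K-D$.

Pass to a further subsequence so that $\ln\sigma_{k,l}/\ln\varepsilon\to a_{k,l}\in[0,\infty]$ and the left singular vectors $u_{k,l}$ converge to $\bar u_{k,l}$. Put
$$E_k(t)=\operatorname{span}\{\bar u_{k,l}:a_{k,l}\le t\},\qquad t=0,\dots,L .$$
Then $E_0(t)=\mathbb R^D$ and $E_K(t)=\{0\}$.

Suppose that $a_{k+1,l}\le t<a_{k,l'}$. Since $V_{k+1}\subset V_k$,
$$|\langle u_{k,l'},u_{k+1,l}\rangle|\le\sigma_{k,l'}/\sigma_{k+1,l}\to0 .$$
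Hence $E_{k+1}(t)\subset E_k(t)$. By interlacing of singular values, the dimension drops by at most one.

We claim that
$$HE_k(t)\subset E_k(t+1)\qquad(H\in\mathcal H,\ t<L).\tag{A.8}$$
We may assume that $k\ge1$, that $r=\dim E_k(t+1)<D$, and that $H$ comes from a limit of unit vectors $\eta\in W$. Let $a_{k,l}\le t$. Apply (A.5), with $k-1$ in place of $k$, to the $r$ leading right singular vectors of $G|_{V_k}$. Use perturbation (a) along the $l$th right singular vector. This gives
$$\operatorname{dist}\big(G'\eta/\sigma_{k,l},\ \operatorname{span}\{u_{k,1},\dots,u_{k,r}\}\big)\le\frac{C\sigma_{k,r+1}}{\varepsilon\,\sigma_{k,l}}\to0,$$
because $a_{k,r+1}>t+1$. By (A.6), $G'\eta/\sigma_{k,l}\to-H\bar u_{k,l}$. This proves (A.8).

Fix $t<L$. For $r=1,\dots,D$, let $k_r$ be the last $k$ with $\dim E_k(t)=r$. These indices are distinct and less than $K$. Choose an orthonormal basis $b_1,\dots,b_D$ with $E_{k_r}(t)=\operatorname{span}\{b_1,\dots,b_r\}$.

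A symmetric matrix $H$ is determined by the components of the vectors $Hb_r$ orthogonal to $b_1,\dots,b_{r-1}$. For $H\in\mathcal H$, (A.8) places the $r$th such component in a fixed space of dimension $1+\dim E_{k_r}(t+1)-\dim E_{k_r}(t)$. Therefore
$$M-K-D\le D+\sum_{k<K}\big(\dim E_k(t+1)-\dim E_k(t)\big).$$
Summing over $t=0,\dots,L-1$ gives $L(M-K-2D)\le DK$, which contradicts (4.1).

*5. Conclusion.* By part 4, some unit $\psi\in V_K$ has $\|G\psi\|\ge\varepsilon^{L+1}$. Use perturbation (a) if the gradient part of $G\psi$ is the larger, and perturbation (b) otherwise. The latter is available because $p\ge1$.

As $s$ ranges over $|s|\le c\varepsilon$, the perturbed system stays in $\mathcal B_K$, so the named points do not change. By part 3, its KKT point traces a connected set of diameter at least $c\varepsilon^{L+2}$. For small $\varepsilon$, such a set cannot be covered by $2K$ balls of radius $\varepsilon^{L+3}$. □

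## References

[1] M. Anitescu, *Degenerate nonlinear programming with a quadratic growth condition*, SIAM J. Optim., 10 (2000), pp. 1116–1135.

[2] M. Anitescu, *A superlinearly convergent sequential quadratically constrained quadratic programming algorithm for degenerate nonlinear programming*, SIAM J. Optim., 12 (2002), pp. 949–978.

[3] F. Augustin and Y. M. Marzouk, *NOWPAC: A provably convergent derivative-free nonlinear optimizer with path-augmented constraints*, arXiv:1403.1931, 2014.

[4] J. F. Bonnans, E. R. Panier, A. L. Tits and J. L. Zhou, *Avoiding the Maratos effect by means of a nonmonotone line search II. Inequality constrained problems – feasible iterates*, SIAM J. Numer. Anal., 29 (1992), pp. 1187–1202. Theorem numbers refer to Technical Report TR 89-42r1, Systems Research Center, University of Maryland.

[5] M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth, *The gradient complexity of linear regression*, arXiv:1911.02212, 2019.

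[6] R. P. Brent, *Algorithms for Minimization without Derivatives*, Prentice-Hall, 1973.

[7] R. P. Brent, *Some efficient algorithms for solving systems of nonlinear equations*, SIAM J. Numer. Anal., 10 (1973), pp. 327–344.

[8] R. P. Brent, S. Winograd and P. Wolfe, *Optimal iterative processes for root-finding*, Numer. Math., 20 (1973), pp. 327–341.

[9] A. R. Conn, K. Scheinberg and L. N. Vicente, *Introduction to Derivative-Free Optimization*, SIAM, 2009.

[10] D. Fernández, *A quasi-Newton strategy for the sSQP method for variational inequality and optimization problems*, Math. Programming, 137 (2013), pp. 199–223.

[11] J. Larson, M. Menickelly and L. Zebiane, *A feasible direction method with active-set identification for derivative-free optimization*, arXiv:2610.17101, 2026.

[12] C. T. Lawrence and A. L. Tits, *A computationally efficient feasible sequential quadratic programming algorithm*, SIAM J. Optim., 11 (2001), pp. 1092–1118.

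[13] N. Maratos, *Exact Penalty Function Algorithms for Finite Dimensional and Control Optimization Problems*, Ph.D. thesis, Imperial College, London, 1978.

[14] R. Mifflin, *A superlinearly convergent algorithm for minimization without evaluating derivatives*, Math. Programming, 9 (1975), pp. 100–117.

[15] J. Nocedal and M. L. Overton, *Projected Hessian updating algorithms for nonlinearly constrained optimization*, SIAM J. Numer. Anal., 22 (1985), pp. 821–850.

[16] E. R. Panier and A. L. Tits, *On combining feasibility, descent and superlinear convergence in inequality constrained optimization*, Math. Programming, 59 (1993), pp. 261–276.

[17] O. Pironneau and E. Polak, *Rate of convergence of a class of methods of feasible directions*, SIAM J. Numer. Anal., 10 (1973), pp. 161–174.

[18] M. J. D. Powell, *Least Frobenius norm updating of quadratic models that satisfy interpolation conditions*, Math. Programming, 100 (2004), pp. 183–215.

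[19] S. J. Wright, *Constraint identification and algorithm stabilization for degenerate nonlinear programs*, Math. Programming, 95 (2003), pp. 137–160.
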